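# The Function Space Threshold for Time-Dependent Generalized Nash Equilibria with Polynomial Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider time-dependent games with semistrictly quasiconvex costs. The costs are coupled through finitely many continuous polynomials of degree at most $d\ge2$ on a rearrangement invariant space $X\supset L^2$. All such games with a nonempty, closed, convex and uniformly bounded shared constraint have an equilibrium if and only if some element of $X$ has Rademacher coefficients outside $\ell_d$. For $X=L(\log L)^\alpha$, this means $\alpha<1/d$. When the condition fails, we construct a two-player polynomial game with box constraints and no equilibrium. If convex private costs are allowed, approximate equilibria can fail to exist as well.

**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Rearrangement invariant space · Weak continuity of polynomials

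**Mathematics Subject Classification** 49J40 · 91A10 · 46E30 · 46G25

## 1 Introduction

In a time-dependent generalized Nash equilibrium problem (GNEP), the strategies are functions of time subject to a shared constraint. Aussel, Gupta and Mehra [1] related this problem, for semistrictly quasiconvex costs on $L^2$, to an evolutionary variational inequality (EVI). Their existence result [1, Corollary 4.1] concerns compact sets defined by pointwise constraints. As recalled in Sect. 2, such a set is norm compact only if it is a single point, so it matters whether weak compactness can take its place. The conclusions of [1] also raise the question of working in another function space, namely $L^\infty$.

Later work has treated other constraint maps and preferences; see, e.g., [2,3]. For convex games, existence on weakly compact sets is known under weak semicontinuity assumptions, typically verified through a compact state map [4,5]. Here we ask in which function spaces *norm* continuity of the interaction is already enough.

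We give a complete answer for rearrangement invariant spaces $X\supset L^2$, uniformly bounded convex constraints, and interaction through polynomials of degree at most $d\ge2$ (Theorem 4.4). The space has to be moved toward $L^1$, by an amount that depends on the degree. In the scale $L(\log L)^\alpha$, equilibria are guaranteed exactly when $\alpha<1/d$. Thus quadratic games first fail at $L(\log L)^{1/2}$, and cubic games at $L(\log L)^{1/3}$.

The main step characterizes the spaces on which all polynomials of degree at most $d$ are weakly continuous on uniformly bounded sets. The closest earlier result is Ryan's theorem [6] that polynomials on a space with the Dunford–Pettis property are weakly sequentially continuous; see also [7]. Among our spaces it covers only $L^1$, by [8]. Criteria based on upper $\ell_q$-estimates (see [9]) require $d<q$. They do not apply here, since the Rademacher functions span $\ell_2$ in $X$. The role of exponential integrability for Rademacher series goes back to Rodin and Semenov [10], and it supplies one polynomial that is not weakly continuous. What is new, to our knowledge, is that this polynomial is a universal test: if it is not defined on $X$, then every polynomial of that degree is weakly continuous on uniformly bounded sets. Our examples show that the same condition is necessary for equilibria.

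Section 2 defines the games. Section 3 proves the weak continuity theorem. Section 4 contains the existence result, the two counterexamples and the resulting characterization.

## 2 Notation and Motivation

### 2.1 General Setting

We rescale the time interval to $[0,1]$. Player $\nu\in\{1,\dots,p\}$ chooses $x^\nu\in H_\nu=L^2([0,1],\mathbb R^{n_\nu})$. We write $x=(x^\nu,x^{-\nu})\in H=L^2([0,1],\mathbb R^n)$, where $n=\sum_\nu n_\nu$, and denote the $L^2$ inner product by $\langle\langle\cdot,\cdot\rangle\rangle$. Weak convergence always refers to $L^2$. The weak topology is metrizable on bounded sets.

Let $K\subset H$ be the shared constraint and $\theta_\nu:H\to\mathbb R$ the costs. A point $x\in K$ is an *$\varepsilon$-equilibrium* if, for every $\nu$,
$$\theta_\nu(x)\le\theta_\nu(y,x^{-\nu})+\varepsilon\quad\text{whenever }(y,x^{-\nu})\in K.$$
It is an *equilibrium* if this holds with $\varepsilon=0$. Following [1], we use the notation below.

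- $S_\nu(x)=\{y\in H_\nu:\theta_\nu(y,x^{-\nu})\le\theta_\nu(x)\}$, and $S^<_\nu(x)$ is defined by the strict inequality.
- $F_\nu(x)$ is the closed unit ball of $H_\nu$ if $S_\nu^<(x)=\emptyset$. Otherwise, it is the set of nonzero $g$ with $\langle\langle g,y-x^\nu\rangle\rangle\le0$ for all $y\in S_\nu(x)$.
- $N_\theta(x)=\prod_\nu F_\nu(x)$. A point $x\in K$ solves $EVI(N_\theta,K)$ if some $g\in N_\theta(x)$ satisfies $\langle\langle g,y-x\rangle\rangle\ge0$ for all $y\in K$.

A quasiconvex function $\psi$ is *semistrictly quasiconvex* if $\psi(z)<\psi(y)$ implies $\psi<\psi(y)$ on the open segment between $z$ and $y$. When each cost is continuous and semistrictly quasiconvex in the player's own variable, every solution of $EVI(N_\theta,K)$ is an equilibrium [1, Theorem 3.1].

*Remark 2.1* Suppose that $K=\{x\in H:x(t)\in C(t)\text{ a.e.}\}$ contains two points $x\neq y$. Let $r_j(t)=\operatorname{sign}\sin(2^j\pi t)$, $j\geq1$, be the Rademacher functions. The points $\frac12(x+y)+\frac12r_j(x-y)$ belong to $K$. They converge weakly to $\frac12(x+y)$ and stay at a fixed positive distance from it. Hence $K$ is not norm compact.

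### 2.2 Games of Degree $d$ over a Function Space

Throughout, $X$ is a rearrangement invariant Banach function space on $[0,1]$, in the sense of [11], with $L^2\subset X$. The inclusions $L^2\subset X\subset L^1$ are continuous. The main examples are the Zygmund spaces $Z_\alpha=L(\log L)^\alpha$, $\alpha\ge0$, with norm
$$\|u\|_{Z_\alpha}=\int_0^1u^*(s)\log^\alpha(e/s)\,ds.$$
Here $u^*$ is the decreasing rearrangement of $|u|$.

A *polynomial of degree at most $d$ on $X^n$* is the sum of a constant and finitely many terms $A(x_{i_1},\dots,x_{i_k})$. In each term, $1\le k\le d$, $A$ is a bounded $k$-linear form on $X$, and the $x_i$ are scalar components of $x$. Such polynomials are Lipschitz on bounded subsets of $X^n$, and therefore on bounded subsets of $H$.

**Definition 2.1** A *game of degree $d$ over $X$* consists of a nonempty bounded closed convex set $K\subset H$ and costs
$$\theta_\nu(x)=\Phi_\nu\big(P(x),\varphi_\nu(x^\nu)\big)$$
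such that:

- (i) $P=(P_1,\dots,P_m)$ is a finite family of polynomials of degree at most $d$ on $X^n$;
- (ii) the private cost $\varphi_\nu:H_\nu\to\mathbb R$ is convex and continuous;
- (iii) $\Phi_\nu:\mathbb R^m\times\mathbb R\to\mathbb R$ is continuous, and nondecreasing in its last variable;
- (iv) $\theta_\nu(\cdot,x^{-\nu})$ is semistrictly quasiconvex for every $x^{-\nu}$.

The costs need not be differentiable, and the private costs need only be continuous on $L^2$.

Our criterion involves the Rademacher coefficient map
$$Ru=\Big(\int_0^1ur_j\,dt\Big)_{j\ge1}.$$
If $R(X)\subset\ell_d$, then $R:X\to\ell_d$ is bounded, by the closed graph theorem. From now on, $d\ge2$ is an integer.

## 3 Weak Continuity of Polynomials

### 3.1 Preliminary Results

We use Calderón's interpolation theorem [11, Chap. 3, Sect. 2]: a linear operator $V$ that is bounded on $L^1$ and on $L^\infty$ satisfies
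$$\|V\|_{X\to X}\le\max\{\|V\|_{L^1\to L^1},\|V\|_{L^\infty\to L^\infty}\}.\tag{1}$$
In particular, the operator $E_N$ of averaging over the dyadic intervals of length $2^{-N}$ is a contraction on $X$. For $N\ge0$, put
$$\delta_N=2^N\mathbf 1_{[0,2^{-N})},\qquad w_N=\|\delta_N\|_X.$$
Since $E_Nu^*\ge\big(\int_0^{2^{-N}}u^*\big)\delta_N$, we have
$$\int_0^{2^{-N}}u^*\,ds\le\|u\|_X/w_N.\tag{2}$$

The following lemma is a classical consequence of the tail estimates for Rademacher sums; cf. [10]. We include its proof.

**Lemma 3.1** *$R(Z_\alpha)\subset\ell_d$ if and only if $\alpha\ge1/d$.*

*Proof* The first $N$ Rademacher coefficients of $\delta_N$ equal $1$, and $\|\delta_N\|_{Z_\alpha}=O(N^\alpha)$. Thus the inclusion forces $\alpha\ge1/d$.

Conversely, let $g=\sum c_jr_j$ be a finite sum with $\|c\|_{d'}\le1$, where $1/d+1/d'=1$. For an integer $m\ge1$, the $m$ largest numbers $|c_j|$ have sum at most $m^{1/d}$. Each of the others is at most $m^{-1/d'}$, so their squares have sum at most $m^{2/d-1}$. Hoeffding's inequality gives
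$$\operatorname{meas}\{|g|>3m^{1/d}\}\le2e^{-2m}\le e^{-m}.$$
Taking $m=\lceil\log(1/s)\rceil$, we obtain $g^*(s)\le3\log^{1/d}(e/s)$ for $0<s<1$. Hence
$$\Big|\int ug\Big|\le\int u^*g^*\le3\|u\|_{Z_{1/d}}.$$
By duality, $\|Ru\|_d\le3\|u\|_{Z_{1/d}}\le3\|u\|_{Z_\alpha}$ for $\alpha\ge1/d$. □

### 3.2 The Rademacher Criterion

**Theorem 3.1** *If $R(X)\not\subset\ell_d$, then every polynomial of degree at most $d$ on $X^n$ is weakly continuous on each $L^\infty$-bounded subset of $H$.*

*Proof* Suppose that $x_m\rightharpoonup x$ is bounded in $L^\infty$ and that $P(x_m)\not\to P(x)$ for such a polynomial $P$. We show that $R(X)\subset\ell_d$.

Expand $P(x+(x_m-x))-P(x)$ by multilinearity. One of the finitely many terms does not tend to zero. After normalizing and passing to a subsequence, we obtain a $k$-linear form $A$ of norm one on $X$, with $1\le k\le d$, and weakly null sequences $(h^i_m)_m$, $1\le i\le k$, such that
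$$|h^i_m|\le1,\qquad \lim_m A(h^1_m,\dots,h^k_m)\ne0.$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded function of $\mathbf m=(m_1,\dots,m_N)$, write
$$\operatorname{Lim}=\lim_{m_1\to\mathcal U}\cdots\lim_{m_N\to\mathcal U}.$$
For $J\subset[N]=\{1,\dots,N\}$, put
$$h^i_{\mathbf m,J}=\prod_{j\in J}h^i_{m_j},\qquad \hat u(J)=\int_0^1u\prod_{j\in J}r_j\,dt.$$
The number $\operatorname{Lim}A(h^1_{\mathbf m,J},\dots,h^k_{\mathbf m,J})$ depends only on $|J|$, because limits in absent variables have no effect. Call it $\kappa_{|J|}$. Then $\kappa_1\ne0$.

We claim that, for all $N$, all $u\in X$ and all $\tau\in\{\pm1\}^N$,
$$\Big|\sum_{J\subset[N]}\tau_J\,\kappa_{|J|}\,\hat u(J)^k\Big|\le\|u\|_X^k,\qquad\text{where }\tau_J=\prod_{j\in J}\tau_j.\tag{3}$$

For $\sigma\in\{\pm1\}^N$, consider the operator
$$V^i_{\mathbf m,\sigma}u=\sum_{J\subset[N]}\sigma_J\,\hat u(J)\,h^i_{\mathbf m,J}.$$
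Its integral kernel is the nonnegative Riesz product
$$\prod_{j=1}^N\big(1+\sigma_jr_j(s)h^i_{m_j}(t)\big).$$
The integral of this kernel in $s$ equals $1$. Its integral in $t$ is at most $1+e^i(\mathbf m)$, where
$$e^i(\mathbf m)=\sum_{J\ne\emptyset}\Big|\int_0^1h^i_{\mathbf m,J}\,dt\Big|.$$
By (1), $\|V^i_{\mathbf m,\sigma}\|_{X\to X}\le1+e^i(\mathbf m)$. Moreover, $\operatorname{Lim}e^i=0$. Indeed, in each summand the limit in $m_{\max J}$ is zero by weak convergence.

Now choose $\sigma^1,\dots,\sigma^{k-1}$ independently and uniformly in $\{\pm1\}^N$, and set $\sigma^k=\tau\sigma^1\cdots\sigma^{k-1}$ coordinatewise. The expectation of $\prod_i\sigma^i_{J_i}$ is $\tau_J$ if all the $J_i$ equal the same set $J$, and is zero otherwise. Therefore
$$\mathbb E\,A(V^1_{\mathbf m,\sigma^1}u,\dots,V^k_{\mathbf m,\sigma^k}u)=\sum_{J\subset[N]}\tau_J\,\hat u(J)^kA(h^1_{\mathbf m,J},\dots,h^k_{\mathbf m,J}).$$
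The left side has modulus at most $\|u\|_X^k\prod_i(1+e^i(\mathbf m))$. Applying $\operatorname{Lim}$ proves (3).

*Case 1: only finitely many $\kappa_l$ are nonzero.* Let $l\ge1$ be the largest index with $\kappa_l\ne0$. Given $u\in X$ and $N$, put
$$v=(E_Nu)\,r_{N+1}\cdots r_{N+l-1},$$
so that $\|v\|_X\le\|u\|_X$. For $J\subset[N]$ we have $\hat v(J\cup\{N+1,\dots,N+l-1\})=\hat u(J)$, and all other coefficients of $v$ vanish. Apply (3) to $v$, with $N+l-1$ in place of $N$ and $\tau_j=1$ for $j>N$. By the choice of $l$, this gives
$$\Big|\kappa_{l-1}\hat u(\emptyset)^k+\kappa_l\sum_{j=1}^N\tau_j(Ru)_j^k\Big|\le\|u\|_X^k.$$
Choose the signs so that no cancellation occurs, and let $N\to\infty$. We obtain $Ru\in\ell_k\subset\ell_d$.

*Case 2: infinitely many $\kappa_l$ are nonzero.* Fix $l\ge4k$ with $\kappa_l\ne0$. We have $\hat\delta_N(J)=1$ for all $J\subset[N]$. Take $u=\delta_N$ in (3), square, and average over $\tau$. Orthogonality of the functions $\tau\mapsto\tau_J$ yields
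$$\binom Nl\kappa_l^2\le w_N^{2k}.$$
Thus $w_N\ge cN^2$ for some $c>0$ and all $N\geq l$. Splitting $(0,1]$ into the intervals $(2^{-N-1},2^{-N}]$ and using (2), we get, for $u\in X$,
$$\|u\|_{Z_{1/2}}\le\|u\|_X\sum_{N\ge0}\frac{(N+2)^{1/2}}{w_N}<\infty.$$
By Lemma 3.1, $R(X)\subset R(Z_{1/2})\subset\ell_2\subset\ell_d$. □

For Zygmund spaces, the uniform bound can be dropped.

**Corollary 3.1** *If $0\le\alpha<1/d$, every polynomial $P$ of degree at most $d$ on $Z_\alpha^n$ is weakly continuous on bounded subsets of $H$.*

*Proof* Let $x_m\rightharpoonup x$, with all components of $L^2$ norm at most $\rho$. For $M\geq\rho$, let $x_m^M$ be the componentwise truncation of $x_m$ at $\pm M$. Each component of $x_m-x_m^M$ vanishes outside a set of measure at most $\rho^2/M^2$. Its $Z_\alpha$ norm is therefore at most
$$\varepsilon_M=\rho\Big(\int_0^{\rho^2/M^2}\log^{2\alpha}(e/s)\,ds\Big)^{1/2}.$$
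Every subsequence has a further subsequence along which $x_m^M$ converges weakly, say to $z$. The $Z_\alpha$ norm is convex and continuous on $L^2$, so the components of $x-z$ also have $Z_\alpha$ norm at most $\varepsilon_M$. By Lemma 3.1 and Theorem 3.1, $P(x_m^M)\to P(z)$ along this subsequence.

Since $P$ is Lipschitz on bounded sets, $\limsup_m|P(x_m)-P(x)|\le C\varepsilon_M$, with $C$ independent of $M$. Let $M\to\infty$. □

## 4 Existence and Nonexistence of Time-Dependent Equilibria

### 4.1 Existence

We first pass from weak continuity to the EVI. The argument is the Nikaido–Isoda summation [12], applied to gauges of the strict sublevel sets. It needs no quasimonotonicity of $N_\theta$.

**Lemma 4.1** *Let $K\subset H$ be nonempty, bounded, closed and convex. Let each $\theta_\nu$ be continuous and semistrictly quasiconvex in $x^\nu$. Assume that each set*
$$G_\nu=\{(y,x)\in H_\nu\times K:y\in S_\nu^<(x)\}$$
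*is open, where $H_\nu$ has the norm topology and $K$ the weak topology. Then $EVI(N_\theta,K)$ has a solution.*

*Proof* Fix $\nu$. The space $H_\nu\times K$ is second countable. Hence $G_\nu$ is a countable, possibly empty, union of sets $O_i\times U_i$, $i\geq1$, where $O_i$ is an open ball with center $z_i$ and radius $\rho_i$, and $U_i$ is weakly open in $K$. For $x\in U_i$ and $y\in H_\nu$, define
$$\gamma_i(x,y)=\inf\{s>0:z_i+(y-z_i)/s\in S_\nu^<(x)\}-1.$$
The set $S_\nu^<(x)$ is open and convex and contains $O_i$. Thus $\gamma_i(x,\cdot)$ is convex, $\rho_i^{-1}$-Lipschitz and negative on $S_\nu^<(x)$. Semistrict quasiconvexity gives $\gamma_i(x,x^\nu)=0$. Openness of $G_\nu$ shows that $\gamma_i(\cdot,y)$ is weakly upper semicontinuous on $U_i$.

Since $K$ is weakly metrizable, there is a weakly continuous $\beta_i:K\to[0,2^{-i}\rho_i]$ that is positive exactly on $U_i$. Extend $\beta_i(x)\gamma_i(x,y)$ by zero for $x\notin U_i$. This extension is weakly upper semicontinuous in $x$, because $|\gamma_i(x,y)|\le\|y-x^\nu\|/\rho_i$ is bounded in $x$. For fixed $y$, the series
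$$\psi_\nu(x,y)=\sum_i\beta_i(x)\gamma_i(x,y)$$
converges uniformly on $K$. Consequently, $\psi_\nu$ is weakly upper semicontinuous in $x$, is convex and Lipschitz in $y$, and vanishes at $y=x^\nu$. If $S_\nu^<(x)=\emptyset$, then $\psi_\nu(x,\cdot)=0$. Otherwise, $\psi_\nu(x,\cdot)<0$ on $S_\nu^<(x)$.

Ky Fan's inequality [13] states the following. If $K$ is compact and convex, and $f(x,y)$ is upper semicontinuous in $x$, convex in $y$ and zero on the diagonal, then $f(\bar x,\cdot)\ge0$ on $K$ for some $\bar x\in K$. We apply it in the weak topology to $f(x,y)=\sum_\nu\psi_\nu(x,y^\nu)$.

The point $\bar x$ minimizes the continuous convex function $f(\bar x,\cdot)$ on $K$. So this function has a subgradient $g$ at $\bar x$ with $\langle\langle g,y-\bar x\rangle\rangle\ge0$ for all $y\in K$. Its components satisfy
$$\langle\langle g^\nu,y-\bar x^\nu\rangle\rangle\le\psi_\nu(\bar x,y),\qquad y\in H_\nu.$$
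If $S_\nu^<(\bar x)=\emptyset$, then $g^\nu=0\in F_\nu(\bar x)$. Otherwise, the left side is negative on $S_\nu^<(\bar x)$, and this set is dense in $S_\nu(\bar x)$ by semistrict quasiconvexity. Again $g^\nu\in F_\nu(\bar x)$. □

**Theorem 4.1** *Consider a game of degree $d$ over $X$. Assume that $P$ is weakly continuous on $K$, and on $\{(y,x^{-\nu}):x\in K\}$ for each $\nu$ and each essentially bounded $y\in H_\nu$. Then $EVI(N_\theta,K)$ has a solution, and this solution is an equilibrium.*

*Proof* Let $x_j\rightharpoonup x$ in $K$ and $y_j\to y$ in $H_\nu$. Bounded functions are dense in $H_\nu$, and $P$ is Lipschitz on bounded sets. The assumption therefore gives $P(y_j,x_j^{-\nu})\to P(y,x^{-\nu})$, whence
$$\theta_\nu(y_j,x_j^{-\nu})\to\theta_\nu(y,x^{-\nu}).$$
Also $P(x_j)\to P(x)$, and $\varphi_\nu$ is weakly lower semicontinuous. By Definition 2.1(iii), $\liminf_j\theta_\nu(x_j)\ge\theta_\nu(x)$. Thus the complement of $G_\nu$ is closed. Lemma 4.1 and [1, Theorem 3.1] complete the proof. □

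### 4.2 A Polynomial Game Without Equilibrium

Both counterexamples have two players with scalar strategies, and $K=B\times B$, where
$$B=\{u\in L^2:-1\le u(t)\le1\text{ a.e.}\}.$$
As in Kakutani's fixed point free shift [14], the obstruction comes from coordinates that escape to infinity.

For $j\ge1$, let $m_j(v)$ be the mean of $v$ on $I_j=[2^{-j-1},2^{-j})$, and put
$$b_j(v)=2\int_{1/2}^1vr_{j+1}\,dt,\qquad c_j(v)=\frac{m_{j+1}(v)-m_j(v)}2,\qquad s(u)=\int_0^1u\,dt-\frac34.$$
Player 1 chooses $u$ and player 2 chooses $v$, with costs
$$\theta_1(u,v)=-2^{1-d}\int_0^1u\,dt-\sum_{j\ge1}b_j(v)^{d-1}(Ru)_j,\tag{4}$$
$$\theta_2(u,v)=\int_0^{1/2}\big(t-s(u)\big)v(t)\,dt+\sum_{j\ge1}8^{-j}\big(b_j(v)-c_j(v)\big)^2.\tag{5}$$

**Theorem 4.2** *Assume that $R(X)\subset\ell_d$. Then (4) and (5) are polynomials of degree at most $d$ on $X^2$. As a function of the player's own variable in $L^2$, each is convex and has no unconstrained minimizer. The game on $B\times B$ has no equilibrium.*

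*Proof* The maps $R$ and $v\mapsto(b_j(v))_j$ are bounded from $X$ to $\ell_d$. By Hölder's inequality, (4) is a polynomial of degree at most $d$ on $X^2$. The functional $b_j-c_j$ has norm at most $2^{j+2}$ on $L^1$, so (5) is a quadratic polynomial on $(L^1)^2$, and hence on $X^2$.

The function $\theta_1(\cdot,v)$ is linear, and it is nonzero at $u=1$. The function $\theta_2(u,\cdot)$ is convex. It is affine and nonconstant in any direction $h$ supported in $I_1$ with $\int h=0$ and $\int th\ne0$. So neither function has an unconstrained minimizer.

Suppose that $(u,v)$ is an equilibrium, and put $s=s(u)\le1/4$. The first term of (5) is minimal over $B$ exactly when, almost everywhere on $[0,1/2]$,
$$v(t)=1\ \text{ for }t<s,\qquad v(t)=-1\ \text{ for }t>s.\tag{6}$$
Let $\bar c_j$ be the value of $c_j$ determined by (6). If $s\le0$, all the $\bar c_j$ vanish. If $s>0$, the means $m_j$ are nondecreasing, start at $-1$ and eventually equal $1$, with at most one of them strictly in between. In that case the $\bar c_j$ are nonnegative, at most two are nonzero, and their sum is $1$.

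In both cases, extending (6) by $\sum_j\bar c_jr_{j+1}$ on $[1/2,1]$ gives an element of $B$ that makes the second term of (5) zero. Hence every best response minimizes both terms. In particular, $b_j(v)=\bar c_j$ for all $j$. It follows that $u$ maximizes $\int ug$ over $B$, where
$$g=2^{1-d}+\sum_j\bar c_j^{\,d-1}r_j.$$

If $s\le0$, then $g>0$. So $u=1$ and $s=1/4$, a contradiction.

If $s>0$, then $\sum_j\bar c_j^{\,d-1}\ge2^{2-d}$. Thus $g<0$ wherever $r_j=-1$ for all $j$ with $\bar c_j\ne0$. This set has measure at least $1/4$, and $u=-1$ on it. So $\int u\le1/2$ and $s\le-1/4$, again a contradiction. □

*Remark 4.1* This game satisfies all the hypotheses of [1, Corollary 4.1], except that $K$ is weakly compact instead of norm compact. For $d=2$, its costs are continuous on $Z_{1/2}$, hence on $L^q$ for every $1<q\le\infty$. Passing to $L^\infty$ therefore does not guarantee equilibria for norm continuous costs on order intervals.

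### 4.3 A Game Without Approximate Equilibria

With convex private costs, the failure can be made stable under small uniform perturbations of the costs. We use the theorem of Lin and Sternfeld [15]: every noncompact closed convex subset of a Banach space has a Lipschitz self-map $\Psi$ with $\inf_z\|z-\Psi z\|>0$.

**Theorem 4.3** *Assume that $R(X)\subset\ell_d$. There are a polynomial $Q$ of degree at most $d$ on $X^2$, linear in its first variable, convex Lipschitz functions $\varphi_1,\varphi_2$ on $X$, and $\varepsilon>0$ such that the game*
$$\theta_\nu(x)=Q(x^\nu,x^{-\nu})+\varphi_\nu(x^\nu),\qquad\nu=1,2,$$
*has no $\varepsilon$-equilibrium on $B\times B$.*

*Proof* The set $\Delta=\{z\in\ell_d:z_j\ge0,\ \sum_jz_j\le1\}$ is closed, convex and noncompact. Choose an $L$-Lipschitz map $\Psi_1:\Delta\to\Delta$, with $L\ge1$, such that $\|z-\Psi_1z\|_d\ge\eta>0$ on $\Delta$. Let $\Psi_2$ be the identity. For $z\in\Delta$, define
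$$e_\nu(z)=\frac13\Big(\|z\|_d^d+\sum_jz_jr_{2j}+\sum_j(\Psi_\nu z)_jr_{2j-1}\Big)\in B.$$
Let $C_\nu\subset B$ be the closed convex hull of $e_\nu(\Delta)$ in $L^2$. Put
$$\pi(u)=\big(3(Ru)_{2j-1}\big)_{j\ge1},\qquad Q(u,v)=3\int_0^1u\,dt-3d\sum_j(Ru)_{2j}\,\pi(v)_j^{d-1}.$$
By Hölder's inequality, $Q$ is a polynomial of degree at most $d$ on $X^2$. Also $\pi(e_\nu(z))=\Psi_\nu z$, so $\pi(C_\nu)\subset\Delta$.

For scalars $a,b\ge0$, Taylor's formula gives
$$a^d-dab^{d-1}+(d-1)b^d=d(d-1)(a-b)^2\int_0^1(1-\lambda)\big(\lambda a+(1-\lambda)b\big)^{d-2}d\lambda\ge|a-b|^d.$$
For the inequality, bound $\lambda a+(1-\lambda)b$ below by $\lambda(a-b)$ if $a\ge b$, and by $(1-\lambda)(b-a)$ otherwise.

Let $v\in C_1\cup C_2$ and $w=\pi(v)$. Summing the scalar inequality, we obtain
$$Q(e_\nu(z),v)-Q(e_\nu(w),v)\ge\|z-w\|_d^d,\qquad z\in\Delta.$$
Consequently,
$$Q(u,v)-Q(e_\nu(w),v)\ge L^{-d}\|\pi(u)-\Psi_\nu w\|_d^d\tag{7}$$
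for $u\in e_\nu(\Delta)$. The left side is affine in $u$, the right side is convex, and both are continuous. So (7) holds for all $u\in C_\nu$.

Let $\Lambda$ be a Lipschitz constant of $Q$ in each variable on $B\times B$, for the norm of $X$. Define
$$\varphi_\nu(u)=(\Lambda+1)\operatorname{dist}_X(u,C_\nu).$$
Let $x$ be an $\varepsilon$-equilibrium. Since $C_\nu$ is weakly compact, it contains a point $\bar x^\nu$ nearest to $x^\nu$ in the norm of $X$. We have
$$\theta_\nu(\bar x^\nu,x^{-\nu})=Q(\bar x^\nu,x^{-\nu})\le\theta_\nu(x)-\|x^\nu-\bar x^\nu\|_X.$$
Hence $\|x^\nu-\bar x^\nu\|_X\le\varepsilon$ for both players. Also, $Q(\bar x^\nu,x^{-\nu})\le Q(y,x^{-\nu})+\varepsilon$ for all $y\in C_\nu$. Replacing $x^{-\nu}$ by $\bar x^{-\nu}$ gives
$$Q(\bar x^\nu,\bar x^{-\nu})\le Q(y,\bar x^{-\nu})+(1+2\Lambda)\varepsilon,\qquad y\in C_\nu.$$

Put $z^\nu=\pi(\bar x^\nu)$. By (7), both $\|z^1-\Psi_1z^2\|_d$ and $\|z^2-z^1\|_d$ are at most $L((1+2\Lambda)\varepsilon)^{1/d}$. Therefore
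$$\eta\le\|z^2-\Psi_1z^2\|_d\le2L\big((1+2\Lambda)\varepsilon\big)^{1/d},$$
which is impossible for small $\varepsilon$. □

### 4.4 The Threshold

**Theorem 4.4** *Let $X\supset L^2$ be a rearrangement invariant space on $[0,1]$, and let $d\ge2$ be an integer. The following are equivalent.*

- (a) *$R(X)\not\subset\ell_d$.*
- (b) *For every $n$, all polynomials of degree at most $d$ on $X^n$ are weakly continuous on $L^\infty$-bounded sets.*
- (c) *Every game of degree $d$ over $X$ with $K$ bounded in $L^\infty$ has an equilibrium that solves $EVI(N_\theta,K)$.*
- (d) *Every two-player game on $B\times B$ whose costs are polynomials of degree at most $d$ on $X^2$, convex in the player's own variable, has an equilibrium.*
- (e) *Every two-player game of degree $d$ over $X$ on $B\times B$, with costs convex in the player's own variable, has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

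*Proof* Theorem 3.1 gives (a)⇒(b), and Theorem 4.1 gives (b)⇒(c). Convex functions are semistrictly quasiconvex, so (c) implies (d) and (e). If (a) fails, then (d) fails by Theorem 4.2 and (e) fails by Theorem 4.3. □

**Corollary 4.1** *Let $d\ge2$ and $\alpha\ge0$. If $\alpha<1/d$, every game of degree $d$ over $L(\log L)^\alpha$ has an equilibrium, for any nonempty bounded closed convex $K\subset H$. If $\alpha\ge1/d$, some such game on $B\times B$ has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

*Proof* For the first assertion, combine Corollary 3.1 with Theorem 4.1. For the second, combine Lemma 3.1 with Theorem 4.3. □

*Remark 4.2* Some restriction on the interaction is needed in every space $X$. Let $\Psi$ be a Lin–Sternfeld map of $B\subset L^1$. The costs $\|u-\Psi v\|_{L^1}$ and $\|v-u\|_{L^1}$ are convex in the player's own variable and Lipschitz on $B\times B$, even for the $L^1$ norm. An $\varepsilon$-equilibrium would satisfy $\|v-\Psi v\|_{L^1}\le2\varepsilon$, so none exists for small $\varepsilon$.

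## 5 Conclusions

For polynomial interaction of degree at most $d$, norm compactness in the existence result of [1] can be replaced by closedness and a uniform bound exactly when $R(X)\not\subset\ell_d$. In the Zygmund scale, the critical space is $L(\log L)^{1/d}$, and existence fails at the critical space itself.

The positive result allows private costs such as $\int(x^\nu)^2dt$. It does not cover instantaneous products such as $\int x^1x^2\,dt$, which are not continuous on any $Z_\alpha$. In particular, it does not apply to the electricity market model of [1]. The counterexamples show that an existence proof for such models must use more than norm continuity, convexity in each player's variable and the degree of the costs.
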